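\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Resolution limits of singularity detection]{Resolution limits of
singularity detection in randomly sampled multivariate signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how weak a singularity can be detected, and how accurately it can
be located, from exact values at $N=h^{-d}$ random sites in $d$ dimensions. For
every bounded signal of positive Sobolev regularity, we compute the growth
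exponent of the least $C^{s-1,1}$-norm of an interpolant from the scaling
function of the signal. This exponent is the threshold for detection without
false alarms. It is attained in expected linear time by samplets built on a few
sites that happen to lie along a curve. The main step is a volume estimate
which shows that no other configuration does better. For a jump of the $k$-th
derivative across a hypersurface and $s\geq2k+1$, the critical amplitude is
$h^{s-k+(d-1)/(2+(2k+1)(d-1))}$, whereas no quasi-uniform set of sites gets
below $h^{s-k}$. We also find the minimax exponent for locating such a
hypersurface, for all $1\leq k<s$.
\end{abstract}
\maketitle

\section{Introduction}
Finitely many samples never prove that a signal is singular, since some smooth
function interpolates them. They can only prove that every smooth interpolant is
large. Avesani, Giacchi and Multerer \cite{AGM} detect jumps, corners and
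singularities of higher derivatives in scattered data by means of
\emph{samplets} \cite{HM}, which are discrete signed measures with vanishing
moments. They show that pointwise regularity $\gamma$ in the sense of Jaffard
\cite{J91} bounds the coefficients of a cluster $\tau$ by a multiple of
$\diam(\tau)^\gamma\sqrt{\#\tau}$. Let $h=N^{-1/d}$ be the typical spacing of
the sites. On clusters of diameter at least $h$, a comparison with these bounds
separates a singularity of amplitude $A$ from a background of smoothness $s$
only if $A\gtrsim h^{s-\gamma}$. The analysis in \cite{AGM} assumes
quasi-uniform sites, while some of the experiments use random ones. We ask what
the true limits of detection and localization are on random sites.

For jumps, localization is well understood. Korostelev and Tsybakov \cite{KT}
showed that an edge of class $C^\beta$ can be located from random sites at the
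rate $(\log N/N)^{\beta/(\beta+d-1)}$, while a grid only gives $h$. See
\cite{Hen} for less regular jump sets. Corners can be resolved below the mesh
size from exact data, see \cite{ACDD} for one variable and \cite{AL} for several.
Singularities of derivatives under white noise in one variable are covered by
\cite{GTZ}. For detection, the relevant quantity is the least norm of an
interpolant. The algorithm of Fefferman and Klartag \cite{FK} computes it up to a
constant, but does not predict its size. For the approximation of smooth
functions, random sites are as good as quasi-uniform ones or lose a logarithm
\cite{KS}.

For singularities, we show that random sites win by a power of $N$, and we find
this power. Put $c_n=n+(d-1)n(n+1)/2$, and let $p_n$ be the critical exponent
beyond which the signal $f$ no longer lies in the Sobolev--Slobodeckij space
$W^{n-c_n/p,\,p}$. Our main result, Theorems~\ref{thm:upper}
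and~\ref{thm:lower}, states that the least $C^{s-1,1}$-norm of an interpolant of
$f$ has the growth exponent
\[
E(f)=\max_{1\leq n\leq s,\ p_n<\infty}\Big(s-n+\frac{d+c_n}{p_n}\Big)
\]
with respect to $1/h$. No structure of the singular set is assumed. Hence
$h^{E(f)}$ is the critical amplitude for detecting $f$ without false alarms. For
example, in the plane and for $s\geq5$, jumps, corners and jumps of the second
derivative along a curve have the thresholds $h^{s+1/3}$, $h^{s-1+1/5}$ and
$h^{s-2+1/7}$.

The gain comes from rare groups of $n+1$ close sites on a curve with bounded
derivatives. Alignments of random points along curves were studied, for a
different purpose, in \cite{ADHT}. The difficulty is to exclude all other
degenerate configurations, such as sites near conics, near complete
intersections, or in nested anisotropic clusters. Lemma~\ref{lem:volume} does so
without classifying them. It starts from the classical fact that B\'ezout's
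theorem bounds the area of algebraic sets \cite{YC}. B\'ezout's theorem is used
in a related way in \cite{GS} to bound Kac--Rice integrals.

Our second result, Theorem~\ref{thm:locate}, is the counterpart for exact data of
the Korostelev--Tsybakov rate for singularities of all orders $k\geq1$. Here we
use the usual minimax criterion, which allows a small probability of error.

Section~\ref{sec:prelim} introduces trace norms, scaling functions and filament
samplets. Section~\ref{sec:limits} proves the limit of detection, and
Section~\ref{sec:algo} gives an algorithm that attains it.
Section~\ref{sec:locate} treats localization, and Section~\ref{sec:concl}
concludes.

We write $A\lesssim B$ if $A\leq CB$, and $A\sim B$ if both $A\lesssim B$ and
$B\lesssim A$. Constants may depend on fixed parameters, but not on $N$, the
sites or the scale. Lebesgue measure is denoted by $|\cdot|$. \emph{With high
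probability} means with probability tending to one as $N\to\infty$.

\section{Preliminaries and notation}\label{sec:prelim}
\subsection{Sites and trace norms}
Let $X=\{x_1,\ldots,x_N\}$ consist of independent uniformly distributed points in
$[0,1]^d$, and put $h=N^{-1/d}$. Except in Section~\ref{sec:locate}, we identify
the cube with the torus and consider periodic signals. We fix an integer
$s\geq1$ and define the $C^{s-1,1}$-norm and the \emph{trace norm} by
\[
\|g\|_{(s)}=\max_{|\alpha|\leq s}\|\partial^\alpha g\|_\infty,\qquad
\|f\|_X=\inf\{\|g\|_{(s)}: g=f\text{ on }X\}.
\]
A test for singularities is \emph{reliable} if it never raises an alarm on samples
of a function with $\|g\|_{(s)}\leq1$. Such a test is silent whenever the trace
norm of the data is less than one.

Fix $\varepsilon,C>0$ and an integer $m>1/\varepsilon$. With high probability,
\begin{equation}\label{eq:sparse}
\text{each ball of radius $Ch^{1+\varepsilon}$ contains at most $m$ sites, and }
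\min_{i\neq k}|x_i-x_k|\geq N^{-3}.
\end{equation}
Indeed, the two failure probabilities are $O(N^{1-\varepsilon m})$ and
$O(N^{2-3d})$.

\subsection{The scaling function}
Let $f=\sum_{j\geq0}f_j$ be a smooth dyadic Littlewood--Paley decomposition. Thus
$f_j$ is the convolution of $f$ with a kernel of bounded $L^1$-norm, and its
frequencies have modulus $\sim2^j$ for $j\geq1$. With $\ell=2^{-j}$ and
$1\leq p<\infty$, we use the standard estimates, cf.\ \cite{Tri},
\begin{gather}
\Big\|\sup_{|y|\leq C\ell}|\partial^\alpha f_j(\cdot+y)|\Big\|_p
+\ell^{d/p}\|\partial^\alpha f_j\|_\infty\lesssim\ell^{-|\alpha|}\|f_j\|_p,
\label{eq:bern}\\
\|f_j\|_p\lesssim\ell^n\max_{1\leq i\leq d}\|\partial_i^nf_j\|_p\qquad(j\geq1).
\label{eq:revbern}
\end{gather}
The \emph{scaling function} of $f$, see \cite{J97}, is
\begin{equation}\label{eq:eta}
\eta(p)=\liminf_{j\to\infty}\frac{\log\|f_j\|_p^p}{\log2^{-j}},\qquad p\geq1.
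\end{equation}
Hence $\eta(p)/p$ is the supremum of all $t$ with $f\in W^{t,p}$.

A \emph{signal} is a bounded Borel function with $0<\eta(1)<\infty$. The
condition $\eta(1)<\infty$ only excludes $C^\infty$-functions. A signal is
\emph{regular} if \eqref{eq:eta} is a limit for all $p$. By boundedness,
H\"older's inequality and \eqref{eq:bern}, the function $\eta$ is nondecreasing
and concave, $\eta(p)/p$ is nonincreasing, and $(\eta(p)-d)/p$ is nondecreasing.
Wherever $\eta$ is differentiable, we therefore have
\begin{equation}\label{eq:zeta}
0\leq\eta(p)-p\eta'(p)\leq d.
\end{equation}

We introduce the convex function
\[
c(\nu)=\nu_++(d-1)\sum_{a=0}^\infty(\nu-a)_+,\qquad\nu\in\R.
\]
It is affine between consecutive integers, and $c(n)=c_n=n+(d-1)n(n+1)/2$ for
integers $n\geq0$.

\begin{definition}
For a signal $f$ and $1\leq n\leq s$, let
$p_n=\inf\{p\geq1:\eta(p)<np-c_n\}$, with $\inf\emptyset=\infty$. We set
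\[
E(f)=\max_{1\leq n\leq s,\ p_n<\infty}\Big(s-n+\frac{d+c_n}{p_n}\Big),
\]
and $E(f)=0$ if all $p_n$ are infinite.
\end{definition}

Since $\eta(1)>0\geq n-c_n$, concavity gives $\eta(p)<np-c_n$ for all $p>p_n$.
Moreover, $p_n>c_n/n$ and $c_n\geq nd$, so that $E(f)<s+1$.

\subsection{Filament samplets}
We fix a small $\varkappa>0$ with the following property. If each node of
$\{1,\ldots,s\}^d$ is moved by at most $\varkappa$, then interpolation by
polynomials of degree less than $s$ in each variable remains uniquely solvable,
with uniformly bounded Lagrange polynomials. We call the moved nodes a
\emph{frame} and denote the interpolation operator by $I$.

\begin{definition}
A \emph{shape} of order $n\in\{1,\ldots,s\}$ consists of a frame, parameters
$0=t_0<\cdots<t_n\leq1$ and a polynomial curve $\Gamma\colon\R\to\R^d$ of degree
at most $n$. We require that $\Gamma(0)=0$, that one coordinate of $\Gamma(t)$
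equals $t$, and that all coefficients lie in $[-1,1]$. For a point $x$ and a
width $H>0$, we define $\sigma_x$ by the divided difference
\[
(\sigma_x,v)=[t_0,\ldots,t_n]\big((V-IV)\circ\Gamma\big),\qquad V=v(x+H\,\cdot).
\]
This is a combination of $1+n+s^d$ point evaluations which annihilates all
polynomials of degree less than $s$. If all its points are sites, we call it a
\emph{filament samplet}.
\end{definition}

The weights of $\sigma_x$ are large if the $t_i$ are close. Smooth functions do
not notice this.

\begin{lemma}\label{lem:sound}
There is $C_*=C_*(d,s)$ such that, for $n\leq k\leq s$,
\[
|(\sigma_x,v)|\leq C_*H^k\max_{|\alpha|=k}
\|\partial^\alpha v\|_{L^\infty(B(x,C_*H))}.
\]
In particular, $|(\sigma,f)|\leq C_*H^s\|f\|_X$ for every filament samplet
$\sigma$.
\end{lemma}
\begin{proof}
Subtract from $V$ its Taylor polynomial of degree $k-1$ at the origin. Then the
derivatives of $V$ and $IV$ up to order $k$ are bounded by a multiple of the
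right-hand side on a ball containing the shape. The same holds for the $n$-th
derivative of $(V-IV)\circ\Gamma$ on $[0,1]$, which bounds the divided
difference.
\end{proof}

\section{Limits of smoothness detection}\label{sec:limits}
In this section, we construct a smooth interpolant of small norm for the samples
of an arbitrary signal. By duality, every obstruction is a discrete measure with
large weights and small moments. We first bound the volume of the configurations
that carry such a measure, one coordinate at a time. For $\omega,t\in\R^m$, we
set
\[
\Dc(\omega,t)=\Big(\sum_{S\subseteq\{1,\ldots,m\}}\ \prod_{i\in S}\omega_i^2
\prod_{i,k\in S,\ i<k}(t_i-t_k)^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:volume}
Let $t\in[-3,3]^m$, $B\geq2$ and $\Delta>0$. Let $Y$ be the set of all
$y\in[-3,3]^m$ for which there is $\omega\in[-B,B]^m$ with
\[
\Dc(\omega,t)\geq\Delta\qquad\text{and}\qquad
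\Big|\sum_{i=1}^m\omega_it_i^ay_i^b\Big|\leq1\quad\text{for }0\leq a,b\leq m.
\]
Then $|Y|\lesssim(\log B)^m/\Delta$, with a constant depending only on $m$.
\end{lemma}
\begin{proof}
Replace each weight of modulus less than one by $1$. This does not decrease
$\Dc$, and the moments remain bounded by some $C_m$. Write
$\omega_i=w_i\theta_i$, where $|w_i|$ is a power of two and $1\leq\theta_i<2$.
There are $O((\log B)^m)$ possible vectors $w$, and each satisfies
$\Dc(w,t)\gtrsim\Delta$. We fix $w$ and show that the corresponding part $Y_w$ of
$Y$ has measure $O(1/\Delta)$.

Let $P$ be the space of polynomials in two variables of degree at most $m$ in
each, with the monomials as an orthonormal basis. Define
\[
V=V(y)\colon P\to\R^m,\quad(Vg)_i=w_i\,g(t_i,y_i),\qquad
\Phi(\theta,y)=V(y)^\top\theta.
\]
Thus $\Phi$ is the vector of moments. Put
\[
U=\{(\theta,y)\in[1/2,3]^m\times[-3,3]^m:\|\Phi(\theta,y)\|_\infty\leq C_m+1\},
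\]
and let $J=\det(\mathrm{Id}+D\Phi^\top D\Phi)^{1/2}$ be the area element of the
graph of $\Phi$.

\emph{The area is bounded.} By the Cauchy--Binet formula, $J$ is at most the sum
of the moduli of the Jacobians of all maps formed by $2m$ components of
$(\theta,y,\Phi)$. Each of these maps is polynomial of degree at most $m+1$, and
it sends $U$ into a cube that depends only on $m$. By B\'ezout's theorem, a point
has at most $(m+1)^{2m}$ preimages with nonzero Jacobian. The area formula gives
\begin{equation}\label{eq:area}
\int_UJ\,d\theta\,dy\lesssim1.
\end{equation}

\emph{The area element is large.} Let $\partial$ denote differentiation in the
second variable, and put $W=\operatorname{diag}(\theta)V\partial$. Then
$D\Phi=[V^\top,W^\top]$. Hence $J^2=\det(\mathrm{Id}+D\Phi D\Phi^\top)$ is the
determinant of the quadratic form
\[
Q(g)=|g|^2+|Vg|^2+|Wg|^2,\qquad g\in P.
\]
Split $P=P_0\oplus P_1$ orthogonally, with $P_0=\ker\partial$. The determinant of
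$Q|_{P_0}$ is the sum of the squares of all minors of the matrix $[w_it_i^a]$,
including the empty one. The minors with rows $S$ and columns $a<\#S$ are
weighted Vandermonde determinants, so that
\[
\det Q|_{P_0}\geq\Dc(w,t)^2\gtrsim\Delta^2.
\]
Since $W$ vanishes on $P_0$, the Schur complement satisfies, for $g_1\in P_1$,
\[
\min_{g_0\in P_0}Q(g_0+g_1)\geq|g_1|^2+|Wg_1|^2
\gtrsim|\partial g_1|^2+|V\partial g_1|^2.
\]
Now $\partial$ is a fixed isomorphism from $P_1$ onto the space $P'\subset P$ of
polynomials of degree less than $m$ in the second variable. Writing $V'=V|_{P'}$,
we see that the determinant of the Schur complement is
$\gtrsim\det(\mathrm{Id}+V'V'^\top)$. Reduction in the second variable modulo the
monic polynomial with roots $y_1,\ldots,y_m$ is a map $R\colon P\to P'$ with
$\|R\|\lesssim1$ and $V=V'R$. Thus $VV^\top\lesssim V'V'^\top$ as quadratic
forms. Altogether,
\begin{equation}\label{eq:jac}
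J\gtrsim\Delta\,\det(\mathrm{Id}+VV^\top)^{1/2}\qquad\text{on }U.
\end{equation}

\emph{The fibers are large.} Let $y\in Y_w$, and let $\theta^0\in[1,2)^m$ come
from an admissible $\omega$. Then $(\theta^0+\vartheta,y)\in U$ whenever
$|\vartheta|^2+|V^\top\vartheta|^2\leq1/4$. This ellipsoid has volume
$\sim\det(\mathrm{Id}+VV^\top)^{-1/2}$. Integrating \eqref{eq:jac} first in
$\theta$ and using \eqref{eq:area}, we obtain $\Delta|Y_w|\lesssim1$.
\end{proof}

We call a smooth function $b$ a \emph{$u$-bump} if it is supported in a ball of
radius $u$ and $\|\partial^\alpha b\|_\infty\leq u^{-|\alpha|}$ for
$|\alpha|\leq s+d+1$. The norm of a polynomial is the sum of the moduli of its
coefficients.

\begin{lemma}\label{lem:bump}
Let $m\geq1$, $0<u\leq1/2$ and $\nu\leq s$. There is a Borel set
$\Bc\subset(\R^d)^{m-1}$ with
\[
|\Bc|\lesssim|\log u|^{dm}u^{c(\nu)}
\]
and the following property. Let $z_1,\ldots,z_m$ be distinct points in the unit
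ball, and let $b$ be a $u$-bump. Suppose that no polynomial of degree at most
$2m+s$ and norm at most $u^{-\nu}$ interpolates $b$ at these points. Then, after
reordering, $b(z_1)\neq0$ and $(z_i-z_1)_{i\geq2}\in\Bc$. The constant depends
only on $d$, $s$ and $m$.
\end{lemma}
\begin{proof}
Put $L=u^{-\nu}$ and $\Delta=\prod_{a=0}^{s-1}\max\{1,Lu^a\}$, and let $C_0$ be a
large constant. If $L\leq C_0$, then $u^{c(\nu)}\gtrsim1$, and we take
$\Bc=B(0,2)^{m-1}$. Let now $L>C_0$, so that $u^{c(\nu)}=L^{-1}\Delta^{1-d}$.

By linear programming duality, there is $\Lambda=\sum_i\omega_i\delta_{z_i}$ with
$\Lambda(b)>L$ whose moments up to degree $2m+s$ are bounded by one. After
reordering, $|\omega_1b(z_1)|>L/m$. We translate $z_1$ to the origin. Then
$|z_i|\leq2$ and
\begin{equation}\label{eq:witness}
|\omega_1|\geq L/m,\qquad|\Lambda(z^\alpha)|\lesssim1\quad(|\alpha|\leq2m+s).
\end{equation}

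The Fourier transform of $b(u\,\cdot)$ has a bounded integral against
$(1+|\xi|)^s$ in modulus. By Fourier inversion, there is $\xi\in\R^d$ with
$|\Lambda(e^{\mathrm i\xi\cdot z/u})|\gtrsim L(1+|\xi|)^s$. Taking a real or
imaginary part, we find a unit vector $e$ and a function $\psi\colon\R\to\R$ with
\[
\|\psi^{(a)}\|_\infty\leq u^{-a}\quad(0\leq a\leq s),\qquad
\Big|\sum_i\omega_i\psi(t_i)\Big|\gtrsim L,\qquad t_i=e\cdot z_i.
\]

We select indices $i_0,i_1,\ldots$ with distinct $t_{i_k}$ as follows. Suppose
that $i_0,\ldots,i_{a-1}$ have been chosen, where $a<s$ and $Lu^a\geq C_0$. Let
$\pi$ be the polynomial of degree less than $a$ that interpolates $\psi$ at the
chosen nodes, with $\pi=0$ for $a=0$. Newton's formula gives
\[
\Big|\sum_i\omega_i\pi(t_i)\Big|\lesssim u^{1-a}\leq L/C_0,\qquad
|\psi(t)-\pi(t)|\leq u^{-a}\prod_{k<a}|t-t_{i_k}|.
\]
If $C_0$ is large enough, there is consequently an index $i_a$ with
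\[
|\omega_{i_a}|\prod_{k<a}|t_{i_a}-t_{i_k}|\gtrsim Lu^a.
\]
Multiplying these inequalities yields
\begin{equation}\label{eq:Dlarge}
\Dc\big(\omega,(e\cdot z_i)_i\big)\gtrsim\Delta.
\end{equation}
The square of the left-hand side is a polynomial in $e$ of degree at most $m^2$.
There is a finite set $\mathcal E$ of unit vectors, depending only on $d$ and
$m$, on which every such polynomial attains a fixed fraction of its maximal
modulus on the sphere. Thus \eqref{eq:Dlarge} also holds for some
$e\in\mathcal E$.

Let $\Bc$ be the semialgebraic set of all $(z_2,\ldots,z_m)\in B(0,2)^{m-1}$ for
which, with $z_1=0$, some $\omega$ and some $e\in\mathcal E$ satisfy
\eqref{eq:witness} and \eqref{eq:Dlarge} with the constants just obtained. To
bound its measure, we fix $e$ and complete it to an orthonormal basis. Applying
$\Lambda$ to $\prod_{k\neq i}(e\cdot z-t_k)$ gives
\begin{equation}\label{eq:lagr}
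|\omega_i|\prod_{k\neq i}|t_i-t_k|\lesssim1.
\end{equation}
In particular, $\prod_{k\geq2}|t_k|\lesssim1/L$. This confines $(t_2,\ldots,t_m)$
to a set of measure $\lesssim(\log L)^m/L$.

The configurations with $\min_{i\neq k}|t_i-t_k|<u^{c(\nu)}$ have measure
$O(u^{c(\nu)})$ and can be discarded. For the others, \eqref{eq:lagr} gives
$|\omega_i|\lesssim u^{-mc(\nu)}$. Fix $t$, and let $y\in[-2,2]^m$ collect one of
the remaining $d-1$ coordinates of the points, so that $y_1=0$. After division of
$\omega$ by a constant, all vectors $y+(\tau,\ldots,\tau)$ with $0\leq\tau\leq1$
satisfy the conditions of Lemma~\ref{lem:volume}. Hence $(y_2,\ldots,y_m)$ lies
in a set of measure $\lesssim|\log u|^m/\Delta$ which depends only on $t$. This
holds for each of the $d-1$ coordinates, and Fubini's theorem completes the
proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For every signal $f$ and every $\varepsilon>0$, we have
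$\|f\|_X\leq h^{-E(f)-\varepsilon}$ with high probability.
\end{theorem}
\begin{proof}
Fix $E(f)<E<s+1$ and put $H=h^{1+\varepsilon}$. Since $E$ and $\varepsilon$ are
arbitrary, it suffices to show that $\|f\|_X\leq N^{\varepsilon+o(1)}H^{-E}$ with
high probability. We may assume \eqref{eq:sparse} with $C=2$.

\emph{Exponents.} Let $n_0$ be the least positive integer greater than $s-E$. For
$n_0\leq n\leq s$, set
\[
r_n=\frac{d+c_n}{E-s+n},\qquad\lambda_n(\nu)=c_n+r_n(\nu-n).
\]
Then $1\leq r_n<p_n$, and $\lambda_n$ is the line through $(s-E,-d)$ and
$(n,c_n)$. We claim that
\begin{equation}\label{eq:lines}
c(\nu)\geq\min_{n_0\leq n\leq s}\lambda_n(\nu)\qquad\text{for all }\nu\leq s.
\end{equation}
On $[n_0,s]$, the line of least slope lies below $c$ at the integers, and hence
everywhere. Moreover, $\lambda_{n_0}(n_0-1)\leq0$. This is clear if
$n_0-1\leq s-E$. Otherwise, $n_0=1$ and $\lambda_1(0)=d-2d/(E-s+1)<0$. As $c$ is
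nonnegative, convex, and affine on $[n_0-1,n_0]$, we get $\lambda_{n_0}\leq c$ on
$(-\infty,n_0]$. This proves \eqref{eq:lines}.

\emph{Very fine and coarse levels.} Let $\tilde f$ be $f$ minus the sum of the
$f_j$ with $\ell=2^{-j}\geq N^{-K}$. Since $\eta(1)>0$, we can fix $K$ such that
$\|\tilde f\|_1\lesssim N^{-3s-2}$. By Markov's inequality,
$|\tilde f|\leq N^{-3s}$ on $X$ with high probability. Interpolating with
disjointly supported bumps gives $\|\tilde f\|_X\lesssim1$.

There remain $O(\log N)$ levels. For these, $r_n<p_n$ implies
\begin{equation}\label{eq:besov}
\|f_j\|_{r_n}^{r_n}\leq N^{o(1)}\ell^{\,nr_n-c_n}.
\end{equation}
With $n=s$, \eqref{eq:bern} gives $\|f_j\|_{(s)}\leq N^{o(1)}\ell^{-E}$. This
settles the levels with $\ell>H/2$.

\emph{Intermediate levels.} Let $u=\ell/H\leq1/2$. By a partition of unity and
\eqref{eq:bern}, we write $f_j=\sum_bA_b\,b$, where the $b$ are $\ell$-bumps with
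boundedly overlapping supports, $A_b>0$, and
\begin{equation}\label{eq:heights}
\sum_bA_b^{r_n}\lesssim\ell^{-d}\|f_j\|_{r_n}^{r_n}.
\end{equation}
Define $\nu_b$ by $u^{-\nu_b}=N^\varepsilon H^{s-E}/A_b$. If $\nu_b>s$, then
$\|A_bb\|_{(s)}\leq N^\varepsilon H^{-E}$, and we keep this term. We drop all
other terms that vanish on $X$.

For each remaining bump, let $B_b$ be the concentric ball of radius $H$. We
rescale it to the unit ball and apply Lemma~\ref{lem:bump} to the $m'\leq m$
sites in it. If the interpolating polynomial of that lemma exists, we multiply it
by a cutoff supported in $B_b$ and equal to one on $\frac12B_b$. This replaces
$A_bb$ by a function with the same values on $X$ and with norm
\[
\lesssim A_bu^{-\nu_b}H^{-s}=N^\varepsilon H^{-E}.
\]
Every replaced bump has a site in its support. By \eqref{eq:sparse}, the
corresponding balls $B_b$ therefore have bounded overlap. If all replacements
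succeed, then $\|f_j\|_X\lesssim N^\varepsilon H^{-E}$.

If the replacement of $b$ fails, there are $m'\leq m$ sites, the first of them in
$\operatorname{supp}b$, whose rescaled differences lie in the set $\Bc$ for the
parameters $m',u,\nu_b$. The expected number of such tuples is
\[
\lesssim N\ell^d(NH^d)^{m'-1}|\Bc|\leq N^{o(1)}u^{d+c(\nu_b)},
\]
because $NH^d\leq1$. By \eqref{eq:lines}, \eqref{eq:besov} and
\eqref{eq:heights},
\begin{align*}
\sum_{b:\,\nu_b\leq s}u^{d+c(\nu_b)}
&\leq\sum_{n=n_0}^su^{d+c_n-nr_n}\big(N^{-\varepsilon}H^{E-s}\big)^{r_n}
\sum_bA_b^{r_n}\\
&\leq N^{-\varepsilon+o(1)}\sum_{n=n_0}^sH^{(E-s+n)r_n-d-c_n}
=N^{-\varepsilon+o(1)}.
\end{align*}
Thus, with high probability, all replacements succeed on all levels. Summing over
the levels finishes the proof.
\end{proof}

\section{Samplets for optimal detection}\label{sec:algo}
The following algorithm has a parameter $0<\varepsilon<1$ and needs no knowledge
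of the signal.

\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} the sites $X$ and the values $f|_X$.
\begin{enumerate}
\item Split the indices $1,\ldots,N$ into $\lfloor N^\varepsilon\rfloor$ batches
of nearly equal size, and put $H=h^{1-\varepsilon}$.
\item In each batch, list all filament samplets of width $H$ and of orders
$1,\ldots,s$.
\item Compute $S(f)=\max_\sigma|(\sigma,f)|/(C_*H^s)$, and raise an alarm if
$S(f)>1$.
\end{enumerate}
\medskip

By Lemma~\ref{lem:sound}, $S(f)\leq\|f\|_X$, so the test is reliable. A batch has
$\sim H^{-d}$ sites. The expected number of its tuples with at most $1+s+s^d$
sites and diameter $O(H)$ is $O(H^{-d})$. These tuples are found by binning, and
each is processed in constant time. The expected total cost is therefore $O(N)$
arithmetic operations.

\begin{theorem}\label{thm:lower}
Let $f$ be a signal with $E(f)>0$. Along a sequence $N\to\infty$, we have with
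high probability
\[
\|f\|_X\geq S(f)\geq h^{-E(f)+(s+2)\varepsilon}.
\]
If $f$ is regular, this holds along all $N$.
\end{theorem}
\begin{proof}
Let $n$ attain the maximum defining $E(f)$. Choose a point $p>p_n$ where $\eta$
is differentiable and $s-n+(d+c_n)/p>E(f)-\varepsilon/2$. Put $\gamma=\eta'(p)$
and $\zeta=\eta(p)-p\gamma$. By \eqref{eq:zeta} and $\eta(p)<np-c_n$,
\begin{equation}\label{eq:gz}
0\leq\zeta\leq d,\qquad(n-\gamma)p>\zeta+c_n.
\end{equation}
Let $\ell=2^{-j}$ run through levels with $\|f_j\|_p^p=\ell^{\eta(p)+o(1)}$. We
couple $N$ to $j$ such that
\begin{equation}\label{eq:couple}
H^{d+c_n}\sim\ell^{\,\zeta+c_n},\qquad u=\ell/H\leq u_0,
\end{equation}
where $u_0$ is a small constant. This is possible since $\zeta\leq d$. If $f$ is
regular, every large $N$ can be coupled to some level.

\emph{A family of shapes.} Without loss of generality, the maximum in
\eqref{eq:revbern} is attained for $i=1$. For a small constant $\vartheta>0$,
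consider the shapes with an arbitrary frame,
$t_i\in\vartheta u\,[i,i+\frac12]$ for $1\leq i\leq n$, and $\Gamma(t)=(t,q(t))$,
where the coefficients of $q$ lie in $[-\vartheta,\vartheta]$. We identify a
shape with the tuple formed by $\Gamma(t_1),\ldots,\Gamma(t_n)$ and the frame.
Since $\det[t_i^k]_{i,k=1}^n\sim u^{n(n+1)/2}$, these tuples form a set
$\mathcal S$ with $|\mathcal S|\sim u^{c_n}$.

\emph{Moments of the coefficients.} Fix a shape in $\mathcal S$. By the
Hermite--Genocchi formula, $n!\,(\sigma_x,v)$ is an average of
\begin{equation}\label{eq:HG}
\frac{d^n}{dt^n}v\big(x+H\Gamma(t)\big),\qquad0\leq t\leq t_n,
\end{equation}
plus a combination of the values at the frame with bounded weights. By the chain
rule, \eqref{eq:HG} equals $H^n\partial_1^nv(x+H\Gamma(t))$ plus terms
$H^{|\alpha|}\partial^\alpha v(x+H\Gamma(t))$, $|\alpha|\leq n$, with
coefficients $O(\vartheta)$. Moreover, $|H\Gamma(t)|\lesssim\vartheta\ell$. Taking
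norms in $x$ and using \eqref{eq:bern}, we get
\[
\|n!\,(\sigma_x,f_j)-H^n\partial_1^nf_j(x)\|_p
\lesssim(\vartheta u^{-n}+1)\|f_j\|_p,
\]
with a constant independent of $\vartheta$. We fix $\vartheta$ and $u_0$ small and
put $G(x)=u^n|(\sigma_x,f)|$. As convolutions commute, \eqref{eq:revbern} yields
\[
\|G\|_p\gtrsim u^n\|(\sigma_x,f_j)\|_p\gtrsim\|f_j\|_p.
\]
On the other hand, for every level $i$ and every $r\geq1$,
\[
u^n\|(\sigma_x,f_i)\|_r\lesssim\min\{1,(2^i\ell)^n\}\|f_i\|_r.
\]
For $2^{-i}\leq\ell$, this holds because $\sigma_x$ has total variation
$O(u^{-n})$. For $\ell<2^{-i}\leq H$, it follows from \eqref{eq:HG} and
\eqref{eq:bern}. For $2^{-i}>H$, it follows from Lemma~\ref{lem:sound} with $k=n$
and \eqref{eq:bern}. For $r$ close to $p$, we have $0<\eta(r)<nr$, so we can sum
over $i$. Uniformly in the shape, we obtain
\begin{equation}\label{eq:moments}
\int G^p\geq\ell^{\eta(p)+o(1)},\qquad\int G^r\leq\ell^{\eta(r)+o(1)}.
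\end{equation}

Let $\epsilon>0$ be small compared to $\varepsilon$. Choose a small $\delta>0$
with $\eta(p\pm\delta)\geq\eta(p)\pm\gamma\delta-\epsilon\delta/2$. By
\eqref{eq:moments} with $r=p\pm\delta$, the sets $\{G>\ell^{\gamma-\epsilon}\}$
and $\{G<\ell^{\gamma+\epsilon}\}$ contribute at most
$\ell^{\eta(p)+\epsilon\delta/2+o(1)}$ to $\int G^p$. This is negligible, and
therefore
\begin{equation}\label{eq:level}
|\{G\geq\ell^{\gamma+\epsilon}\}|\geq\ell^{\,\zeta+p\epsilon+o(1)}.
\end{equation}

\emph{Occurrence in the sample.} Let $M=1+n+s^d$. Let $\mathcal A$ be the set of
$M$-tuples of points that support some $\sigma_x$ with shape in $\mathcal S$ and
$G(x)\geq\ell^{\gamma+\epsilon}$. By \eqref{eq:level} and \eqref{eq:couple},
\[
|\mathcal A|\geq H^{d(M-1)}u^{c_n}\ell^{\,\zeta+p\epsilon+o(1)}
=H^{dM}\ell^{\,p\epsilon+o(1)}\geq H^{dM}N^{-\varepsilon/2}.
\]
These tuples have diameter $O(H)$. By averaging over shifts, we find a partition
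of the torus into cubes $Q$ of side length $\sim H$ with
$\sum_Q|\mathcal A\cap Q^M|\geq|\mathcal A|/2$.

Up to an event of exponentially small probability, a batch contains a Poisson
process of intensity $\sim H^{-d}$. With probability
$\gtrsim H^{-dM}|\mathcal A\cap Q^M|$, this process has exactly $M$ points in $Q$
and they form a tuple in $\mathcal A$. These events are independent for different
cubes. Hence each batch contains a tuple in $\mathcal A$ with probability
$\gtrsim N^{-\varepsilon/2}$, and with high probability some batch does. In this
case, \eqref{eq:gz} and \eqref{eq:couple} give
\[
S(f)\gtrsim H^{-s}u^{-n}\ell^{\gamma+\epsilon}
=H^{n-s}\ell^{\gamma-n+\epsilon}\gtrsim H^{n-s-(d+c_n)/p}\,\ell^{\epsilon}.
\]
For small $\epsilon$ and large $N$, it follows that
$S(f)\geq H^{-E(f)+\varepsilon}\geq h^{-E(f)+(s+2)\varepsilon}$.
\end{proof}

\begin{corollary}\label{cor:threshold}
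For every signal, $E(f)$ is the infimum of all $E\geq0$ such that
$h^E\|f\|_X\to0$ in probability. Suppose in addition that $f$ is regular and
$E(f)>0$. Consider the samples of $g+Af$, where $\|g\|_{(s)}\leq1/2$ and $A>0$,
and let $0<\varepsilon<1$.
\begin{enumerate}
\item If $A\leq h^{E(f)+\varepsilon}$, then with high probability no reliable
test raises an alarm.
\item If $A\geq h^{E(f)-\varepsilon}$, then with high probability Algorithm~1
with parameter $\varepsilon/(s+3)$ raises an alarm.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}, and note that
$\|g+Af\|_X\leq\frac12+A\|f\|_X$ and $S(g+Af)\geq AS(f)-\frac12$.
\end{proof}

Edges of a given order are the main examples in \cite{AGM}. For them, the
exponent is explicit. We write $\psi_+^0$ for the indicator function of
$\{\psi>0\}$.

\begin{corollary}\label{cor:edges}
Let $d\geq2$, $0\leq\gamma<s$ and $f=a\,\psi_+^\gamma$ with $a,\psi\in C^\infty$.
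Assume that $\{\psi=0\}$ is nonempty and that $a$ and $\nabla\psi$ have no zeros
on it. Then $f$ is regular and
\[
E(f)=s-\gamma+(d-1)\max_{n\in\mathbb N,\ \gamma<n\leq s}\frac{n-\gamma}{1+c_n}.
\]
If $\gamma=k$ is an integer and $s\geq2k+1$, then the maximum is attained by
filaments of $2k+2$ sites, and
\[
E(f)=s-k+\frac{d-1}{2+(2k+1)(d-1)}.
\]
\end{corollary}
\begin{proof}
With $\ell=2^{-j}$, we have $|f_j(x)|\lesssim\ell^\gamma(1+|\psi(x)|/\ell)^{-2}$.
Uniformly in $x_0\in\{\psi=0\}$, the functions $\ell^{-\gamma}f_j(x_0+\ell x)$
converge locally uniformly to a Littlewood--Paley piece of
$a(x_0)(\nabla\psi(x_0)\cdot x)_+^\gamma$. This piece is nonzero, since the
Fourier transform of $t_+^\gamma$ has no zeros away from the origin. Hence
$\|f_j\|_p^p\sim\ell^{\gamma p+1}$. It follows that $p_n=(1+c_n)/(n-\gamma)$ for
$n>\gamma$ and $p_n=\infty$ otherwise. This gives the first formula.

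For the second, we need $1+c_n\geq(n-k)(2+(2k+1)(d-1))$, with equality at
$n=2k+1$. The equality follows from $1+c_n=(n+1)(2+(d-1)n)/2$. The inequality
follows because $c_n-c_{n-1}=1+(d-1)n$ is at most the slope of the right-hand
side for $n\leq2k+1$, and at least this slope for $n\geq2k+2$.
\end{proof}

\begin{remark}
The function in Corollary~\ref{cor:edges} is the sum of a function of norm
$O(h^{\gamma-s})$ and a function bounded by $O(h^\gamma)$, as one sees by cutting
it off at distance $h$ from the edge. On sites with separation $\gtrsim h$, its
trace norm is therefore $O(h^{\gamma-s})$. Thus random sites beat every
quasi-uniform set by a power of $N$.
\end{remark}

\section{Localization of edges}\label{sec:locate}
We now work on the cube $[0,1]^d$, $d\geq2$, and write $x=(y,t)$ with
$y\in[0,1]^{d-1}$. Fix integers $1\leq k<s\leq\beta$ and a constant $R\geq2$. Let
$\Fc$ be the class of functions
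\[
f(y,t)=g(y,t)+a(y,t)\big(t-\varphi(y)\big)_+^k
\]
with $\|g\|_{(s)},\|a\|_{(s)},\|\varphi\|_{(\beta)}\leq R$, $|a|\geq1/R$ and
$1/4\leq\varphi\leq3/4$. All three functions are unknown, and the task is to
estimate $\varphi$ from $X$ and $f|_X$. The signal is fixed before the sites are
drawn, and a small probability of error is allowed. This permits averaging along
the edge.

We begin with a pilot estimate. Put $\bar h=(\log N/N)^{1/d}$.

\begin{lemma}\label{lem:pilot}
Let $f,\tilde f\in\Fc$ agree on a set with fill distance $O(\bar h)$. For large
$N$, we then have $\|\tilde\varphi-\varphi\|_\infty\lesssim\bar h^{s-k+1}$ and
$\|\tilde f-f\|_\infty\lesssim\bar h^s$.
\end{lemma}
\begin{proof}
Put $J=a(t-\varphi)^k$, $\tilde J=\tilde a(t-\tilde\varphi)^k$, $v_-=\tilde g-g$
and $v_+=v_-+\tilde J-J$. Then $v_-$ vanishes at the sites below both graphs, and
$v_+$ vanishes at the sites above both.

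If $C$ is large, the sites in a ball of radius $C\bar h$ inside the cube form a
norming set for the polynomials of degree less than $s$, by Markov's polynomial
inequality, cf.\ \cite{Wen}. Each point of either region lies within distance
$O(\bar h)$ of such a ball contained in the same region. Taylor's formula thus
gives $|\partial^\alpha v_\pm|\lesssim\bar h^{s-|\alpha|}$ within distance
$O(\bar h)$ of the respective region.

Suppose that $\tilde\varphi-\varphi$ exceeds a large multiple of $\bar h$
somewhere. Then there is a site between the graphs with $t-\varphi\sim\bar h$. At
this site, $\bar h^k\lesssim|J|=|v_-|\lesssim\bar h^s$, which is impossible. By
symmetry, $\|\tilde\varphi-\varphi\|_\infty\lesssim\bar h$. Next, note that
\begin{equation}\label{eq:Jder}
\partial_t^{k-1}J=k!\,a\,(t-\varphi)+O\big((t-\varphi)^2\big),
\end{equation}
and similarly for $\tilde J$. Evaluating $\partial_t^{k-1}(v_+-v_-)$ at
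$t=\varphi(y)$ gives the first claim. Between the graphs, we have
$|\tilde f-f|\lesssim|v_-|+\bar h^{k(s-k+1)}\lesssim\bar h^s$. Elsewhere,
$\tilde f-f=v_\pm$.
\end{proof}

The estimator below uses the pilot as a control variate, as in Bakhvalov's
randomized quadrature \cite{Bak}. It then applies probe functionals of the kind
used for change points in \cite{GTZ}.

\begin{theorem}\label{thm:locate}
Let
\[
\kappa=\Big(1+\frac{2s}{d}\Big)\Big/
\Big(\frac{2s+1}{s-k+1}+\frac{d-1}{\beta}\Big).
\]
There are an estimator $\hat\varphi$ and a constant $C$ such that
\[
\sup_{f\in\Fc}\mathbb P\big(\|\hat\varphi-\varphi\|_\infty>
C(\log N/N)^{\kappa}\big)\to0.
\]
Conversely, for every $\epsilon>0$ and every sequence of estimators,
\[
\liminf_{N\to\infty}\ \sup_{f\in\Fc}
\mathbb P\big(\|\hat\varphi-\varphi\|_\infty\geq N^{-\kappa-\epsilon}\big)
\geq\tfrac12.
\]
\end{theorem}
\begin{proof}
For $0<\delta<1$, put $\rho=\delta^{1/(s-k+1)}$ and $w=\delta^{1/\beta}$. Then
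\begin{equation}\label{eq:scales}
\delta\leq\rho\leq w,\qquad\rho^{2s+1}w^{d-1}=\delta^{(1+2s/d)/\kappa}.
\end{equation}

\emph{Upper bound.} Let $\delta=(\log N/N)^\kappa$. Then
$\rho^{2s+1}w^{d-1}=\bar h^{2s+d}$, and hence $\rho\leq\bar h$. Choose a bounded
function $K$, supported in $\{1\leq|\tau|\leq2\}$, such that
\[
\int_1^2KP=-\int_{-2}^{-1}KP=P^{(k-1)}(0)
\]
for all polynomials $P$ of degree less than $s$. We consider the functionals
\[
T(f)=\frac1{|Q|}\int_Q\int f\big(y,\pi(y)+\varrho\tau\big)K(\tau)\,d\tau\,dy.
\]
Here $Q$ runs through a partition of $[0,1]^{d-1}$ into cubes of side length
$\sim w$, and $\varrho$ runs through the powers of two in $[\rho,1/16]$. The
polynomial $\pi$ has degree less than $\beta$, coefficients in $\delta\mathbb Z$
bounded by a large constant, and values in $[1/8,7/8]$ on $Q$. There are
$N^{O(1)}$ such functionals. If $|\pi-\varphi|\leq\varrho$ on $Q$, then Taylor's
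formula in $t$ gives
\begin{equation}\label{eq:probe}
T(f)=\frac{\varrho^{k-1}}{|Q|}\int_Q\partial_t^{k-1}J\big(y,\pi(y)\big)\,dy
+O(\varrho^s).
\end{equation}

Split the sample into halves $X'$ and $X''$. With high probability, $X'$ has fill
distance $O(\bar h)$. Using only the data on $X'$, select $f^*\in\Fc$ with
$f^*=f$ on $X'$. Each functional has the form $T(f)=\int f\chi_T$, where
$|\chi_T|\lesssim1/v$, $|\operatorname{supp}\chi_T|\lesssim v$ and
$v=\varrho w^{d-1}$. We estimate it by
\[
\hat T=T(f^*)+\frac1{\#X''}\sum_{x\in X''}(f-f^*)(x)\chi_T(x).
\]
Note that $\log N/(Nv)\leq(\rho/\bar h)^{2s}\leq1$. By Lemma~\ref{lem:pilot},
Bernstein's inequality and a union bound, we have with high probability
\[
|\hat T-T(f)|\leq C_1\bar h^s\sqrt{\log N/(Nv)}\leq C_1\rho^s
\qquad\text{for all }T.
\]
Select $\hat f\in\Fc$ with $\hat f=f$ on $X'$ and
$|\hat T-T(\hat f)|\leq C_1\rho^s$ for all $T$, and let $\hat\varphi$ be its
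edge. On the above event, $f$ itself is a candidate. The selections can be made
measurable, since the set of admissible $(g,a,\varphi)$ is compact in the uniform
norm.

Let $e=\|\hat\varphi-\varphi\|_\infty$, which tends to zero by
Lemma~\ref{lem:pilot}. Suppose that $e$ exceeds a large multiple of $\delta$. By
the Landau--Kolmogorov inequality,
$\|\nabla(\hat\varphi-\varphi)\|_\infty\lesssim e^{1-1/\beta}$. On a cube $Q$
where $e$ is attained, $\hat\varphi-\varphi$ therefore has constant sign and
modulus at least $e/2$. Rounding a Taylor polynomial of $\varphi$, we find an
admissible $\pi$ with $|\pi-\varphi|\lesssim\delta$ on $Q$. Let $\varrho$ be the
least admissible value above $\max\{\rho,2e\}$. Since $\hat a$ has constant sign,
\eqref{eq:Jder} and \eqref{eq:probe} give
\[
|T(f)|\lesssim\delta\varrho^{k-1}+\varrho^s,\qquad
e\varrho^{k-1}\lesssim|T(\hat f)|+\varrho^s.
\]
As $|T(\hat f)-T(f)|\lesssim\rho^s$, we obtain
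$e\lesssim\delta+\varrho^{s-k+1}\lesssim\delta+e^2$. Hence $e\lesssim\delta$.

\emph{Lower bound.} Let $\delta=N^{-\kappa-\epsilon/2}$. Take $\varphi_0=1/2$ and
$\varphi_1=1/2+\vartheta\delta\,b(y/w)$, where $0\leq b\leq1$ is a fixed test
function with $b(0)=1$ and $\vartheta$ is a small constant. Put
\[
F=(t-\varphi_1)_+^k-(t-\varphi_0)_+^k.
\]
Let $\chi(t)$ be a cutoff at scale $\rho$, equal to one for $|t-1/2|\leq\rho$ and
to zero for $|t-1/2|\geq2\rho$. We have $F=0$ for $t\leq1/2$. For
$t\geq1/2+\rho$, the binomial theorem and \eqref{eq:scales} give
\[
\|(1-\chi)F\|_{(s)}\lesssim\vartheta\big(\delta w^{-s}+\delta\rho^{k-1-s}\big)
\lesssim\vartheta.
\]
The function $\chi F$ is bounded by $O(\delta\rho^{k-1})=O(\rho^s)$, and its
support has measure $O(\rho w^{d-1})$.

Let $H=h^{1+\varepsilon}$ with $2s\varepsilon/d<\epsilon/2$, and let
$m>1/\varepsilon$. Cover the cube by a grid of cubes $Q$ with side length $H$ and
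centers $x_Q$. Choose cutoffs $\chi_Q$ equal to one on $Q$ and supported in $2Q$.
Define
\[
Z(x)=\frac{H^s}{\log N}\sum_Q\chi_Q(x)\,P_Q\Big(\frac{x-x_Q}{H}\Big),
\]
where the $P_Q$ are polynomials of degree $m$ with independent standard normal
coefficients. With high probability, $\|Z\|_{(s)}\leq1$. In that case, both
\[
f^{(0)}=Z+(t-\varphi_0)_+^k\qquad\text{and}\qquad
f^{(1)}=Z-(1-\chi)F+(t-\varphi_1)_+^k=f^{(0)}+\chi F
\]
belong to $\Fc$.

Assume \eqref{eq:sparse} with $C=2\sqrt d$. For a site $x_i\in Q$, consider the
product of $\chi_Q$ and the factors $(x-x_l)\cdot(x_i-x_l)/|x_i-x_l|^2$ over the
other sites $x_l\in2Q$. It equals one at $x_i$ and zero at all other sites. Hence
adding $\chi F$ has the same effect on the data as shifting the Gaussian
coefficients by a vector $\mu$ with
\[
|\mu|^2\lesssim\frac{(\log N)^2}{H^{2s}}\sum_i(\chi F)(x_i)^2\prod_{l\neq i}
\max\Big\{1,\frac{H}{\max\{|x_i-x_l|,N^{-3}\}}\Big\}^2.
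\]
Given $x_i$, the factors of the product are independent. Since $d\geq2$, each has
expectation $1+O(H^d\log N)$, so the product has expectation $1+o(1)$. By
\eqref{eq:scales}, the right-hand side has expectation
\[
\lesssim(\log N)^2H^{-2s}N\rho^{2s+1}w^{d-1}
\leq(\log N)^2N^{2s\varepsilon/d-\epsilon/2}\to0.
\]
Given $X$, the total variation distance between the two laws of the data is at
most $|\mu|$. The distance between the joint laws of sites and data therefore
tends to zero. Since
$\|\varphi_1-\varphi_0\|_\infty=\vartheta\delta>2N^{-\kappa-\epsilon}$ for large
$N$, the claim follows.
\end{proof}

\begin{remark}
On deterministic sites with separation $\gtrsim h$, take $\rho=h$ in the lower
bound. Then $\chi F$ has trace norm $O(\vartheta)$, so no method locates the edge
to better than order $h^{s-k+1}$. We have $d\kappa>s-k+1$ exactly if
$\beta>s-k+1$. Random sites therefore win by a power of $N$ for all $k\geq2$, and
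for corners as soon as $\beta>s$.
\end{remark}

\section{Conclusion}\label{sec:concl}
The roughness of random samples of a signal is determined by its scaling
function. It is witnessed by a few sites aligned along a curve, and by
Lemma~\ref{lem:volume} no other configuration yields a better exponent. This
gives the threshold for reliable detection in every dimension and for every
order, together with a test of expected linear cost. We have also found the
minimax exponent for locating singularities of derivatives.

The bounds match up to arbitrarily small powers of $N$, and they concern exact
data. The exponent $E(f)$ applies to tests without false alarms; we make no such
claim for tests that may err with small probability. We have not optimized the
constant in the cost of Algorithm~1, and we have not addressed the cost of the
estimator in Theorem~\ref{thm:locate}.

\end{document}
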